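# The Minimax Cost of an Unknown Fourth Moment in Coherent Positive Semidefinite Covariance Estimation for Compositional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust covariance estimators for high-dimensional compositional data often start from a pilot whose truncation level is matched to a moment parameter κ. We study how well a pilot can adapt to κ if it must be positive semidefinite and subcompositionally coherent. With n observations, p ≥ 4 parts and fourth-moment scale κ ≤ R, we measure the expected maximum entrywise error in units of max(1, κ). Either requirement alone permits the rate $\sqrt{\log p/n}$ for every R. Under both, the minimax rate is

$$\Psi=\min\left\{1,\sqrt{\frac{r\log p}{n\log(er)}}\right\},\qquad r=\min(R,p).$$

If $R\to\infty$, $\log R=o(\log p)$ and $\Psi\to0$, the minimax risk is $(\sqrt{2/3}+o(1))\Psi$, and a closed-form estimator based on the squared sine attains it. We also find the rate under any fixed number $d>4$ of moments when $p\ge n^d$ and $R\le n/\log p$. For large $R\le p^{1/4}$, the obstruction persists if semidefiniteness is required only approximately and in probability. The cost disappears when the basis is observed.

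## 1. Introduction

Compositional data record the shares of several parts in a total, such as the shares of products in the sales of a store. The analyst usually decides which parts to include. For this reason, Aitchison (1986) asked that conclusions about a group of parts remain unchanged when other parts are deleted. This requirement is called subcompositional coherence. A covariance estimate should also be positive semidefinite if it is to be used in principal component or discriminant analysis.

The sample covariance matrix of log-ratios has both properties, and it is the pilot of the COAT method of Cao, Lin, and Li (2019). It is unreliable under heavy tails. Li, Srinivasan, Chen, and Xue (2023) replaced it by an entrywise Huber estimator. For the resulting M-COAT method they obtained the sub-Gaussian rates under a bounded fourth moment, and they chose the Huber level by cross-validation. Their pilot has neither of the two properties, as Section 2.1 shows. This is relevant to their sales application, which analyzes a selected subcomposition of 173 products.

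Related methods meet some of these goals. Median-of-means pilots attain the entrywise rate $\sqrt{\log p/n}$ without knowledge of the moment bound (Avella-Medina et al. 2018; He et al. 2021), and Ke et al. (2019) proposed data-driven truncation levels. Projecting such an estimate restores semidefiniteness, but makes each entry depend on all the parts. Rieser, Fačevicová, and Filzmoser (2023) studied cellwise robust variation matrices. For unconstrained data, one can transform each variable separately and form a Gram matrix, which is semidefinite and unaffected by deleting variables (Raymaekers and Rousseeuw 2021).

In this article, we determine how far the M-COAT pilot can be improved toward having both properties while tuning itself. If the moment scale is uncertain by a factor $R\le p$, the error must grow by the factor $\sqrt{R/\log(eR)}$, up to the trivial bound. If $R\ge p$, no robust method with both properties improves on the rate $\min(1,\sqrt{p/n})$. The lower bound holds for independent parts whose log-ratios have kurtosis at most 4. In the regime given in the abstract we identify the exact constant. We also show, in the stated ranges, that higher moments and approximate semidefiniteness do not remove the cost. We know of no earlier lower bound for this adaptation problem.

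Several ingredients are classical. The link between Euclidean distances and squared sines is due to Schoenberg (1938) and von Neumann and Schoenberg (1941). Characteristic functions were used for robust scale estimation by Markatou, Horowitz, and Lenth (1995), and pairwise differences for robust covariance estimation by Ke et al. (2019). Our first lower bound uses the quadrilateral inequality in the manner of Enflo (1969). The exact constant requires a finer comparison, which we prove from semidefiniteness on finitely many parts.

Section 2 defines the two requirements and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials below.

## 2. Methodology

### 2.1. The Compositional Framework

Let $\mathbf Y\in\mathbb R^p$ be the log-basis, with covariance matrix Σ. We observe $n\ge2$ iid copies of the composition $X_u=e^{Y_u}/\sum_ve^{Y_v}$, where $p\ge4$. Put $D_{uv}=\log(X_u/X_v)$. The variation matrix and the centered log-ratio (clr) covariance matrix are

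$$T=(t_{uv})=(\operatorname{var}D_{uv}),\qquad \Gamma=(\gamma_{uv})=-\tfrac12ATA,\qquad A=I-p^{-1}\mathbf 1\mathbf 1^T.$$

An estimate $\hat T$, symmetric with zero diagonal, determines $\hat\Gamma=-\frac12A\hat TA$. Conversely, $\hat t_{uv}=\hat\gamma_{uu}+\hat\gamma_{vv}-2\hat\gamma_{uv}$. The maximum entrywise errors of $\hat T$ and $\hat\Gamma$ therefore agree within a factor of 4.

Let $y_u\in\mathbb R^n$ be the $u$th column of the log-basis sample. The differences $y_u-y_v$ are observed.

**Definition.** An estimator is *coherent* if $\hat t_{uv}=F(y_u-y_v)$ for all $u\ne v$, where $F:\mathbb R^n\to\mathbb R$ is an even Borel function. A symmetric matrix $S$ with zero diagonal is *valid* if $-ASA\succeq0$. An estimator is *valid* if its value is valid for every dataset.

Every rule that commutes with relabeling and deleting parts is coherent in this sense, because a two-part subcomposition is determined by its log-ratio. We allow $F$ to depend on $n$, $p$ and the model. It may also include any data-driven tuning based on the pair in question.

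**Example.** Take the six clr observations $\pm(2,-1,-1)$, $\pm(-1,2,-1)$ and $\pm(-1,-1,2)$. At Huber level 4/3, the pilot in equation (7) of Li et al. (2023) is $3I-\frac43\mathbf 1\mathbf 1^T$. Its eigenvalues are 3, 3 and −1, so it is indefinite and does not inherit the rank deficiency of the data. It estimates $t_{12}$ by 6. After the third part is deleted, the same method gives 19/3.

### 2.2. The Proposed Method

For $H>0$, let $\hat T_H$ be the coherent estimator defined by

$$F_H(x)=\frac{H}{n(n-1)}\sum_{k<l}\sin^2\left(\frac{x_k-x_l}{\sqrt H}\right)
=\frac{nH}{4(n-1)}\left\{1-\Big|\frac1n\sum_{k=1}^ne^{2ix_k/\sqrt H}\Big|^2\right\}.\tag{1}$$

The limit $\hat T_\infty$ is the sample variation matrix. The second expression in (1) gives the following algorithm.

> **Algorithm 1: The sine pilot.**
>
> **Input.** The compositions $(X_{ku})$ and a level $H$.
>
> **Step 1.** Form the $n\times p$ matrix $U_{ku}=n^{-1/2}\exp(2i\log X_{ku}/\sqrt H)$.
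>
> **Step 2.** Let $Q_{uv}=|(U^*U)_{uv}|^2$.
>
> **Output.** $\hat\Gamma=nH\{8(n-1)\}^{-1}AQA$.

The Schur product theorem gives $Q\succeq0$, so $\hat T_H$ is valid. For moment scales up to $R\le p$, we use

$$H_R=\sqrt{\frac{nR\log(eR)}{6\log p}}.\tag{2}$$

## 3. Theoretical Properties

Let $D'_{uv}$ be an independent copy of $D_{uv}$. Define

$$\kappa^2=\max_{u,v}\tfrac12E(D_{uv}-D'_{uv})^4,\qquad K=\max(1,\kappa).$$

Up to absolute constants, κ is the centered version of the moment parameter of Li et al. (2023). Also, $t_{uv}\le\kappa/2$. For $1\le R\le\infty$, put

$$\mathcal R(\hat T)=\sup_{P:\ \kappa\le R,\ \kappa<\infty}\frac{E_P\|\hat T-T\|_{\max}}{K},\qquad
\mathcal R^*=\inf_{\hat T\text{ coherent and valid}}\mathcal R(\hat T).$$

The case $R=1$ is estimation with a known moment bound. For larger $R$, the estimator must adapt to a bound that may lie anywhere in $[1,R]$. We use Ψ and $r$ as defined in the abstract, and $c,C$ denote positive absolute constants.

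### 3.1. Convergence Rates and the Exact Constant

We first record three benchmarks, which follow from standard methods.

**Proposition 1.** *(i) There is a coherent estimator with $\mathcal R(\hat T)\le C\sqrt{\log p/n}$ for $R=\infty$.*

*(ii) There is a valid estimator with the same guarantee.*

*(iii) Suppose the basis is observed, and let $\kappa_Y^2=\max_u\frac12E(Y_u-Y_u')^4$. There is a positive semidefinite estimator $\hat\Sigma$, not depending on $\kappa_Y$, whose $(u,v)$ entry uses only $y_u$ and $y_v$, and for which $E\|\hat\Sigma-\Sigma\|_{\max}\le C\kappa_Y\sqrt{\log p/n}$.*

For compositions, imposing both requirements changes the rate.

**Theorem 1.** *For all $n\ge2$, $p\ge4$ and $1\le R\le\infty$,*

$$c\Psi\le\mathcal R^*\le C\Psi.$$

*When $\Psi<1$, the upper bound is attained by $\hat T_{H_R}$ if $R\le p$, and by $\hat T_\infty$ if $R>p$. The lower bound also holds for the loss $\max_u|\hat\gamma_{uu}-\gamma_{uu}|/K$, with the supremum restricted to laws with independent log-basis coordinates, positive variances, and log-ratios of kurtosis at most 4.*

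For independent coordinates, $\kappa_Y\le\kappa$. Proposition 1(iii) thus shows that the cost comes from observing only the composition. Because the error occurs on the diagonal, off-diagonal thresholding cannot remove it.

**Corollary 1.** *Suppose $\hat\Sigma$ has the same diagonal as the clr matrix of a coherent valid estimator. Then, over laws with $\kappa\le R$ and diagonal $\Sigma\succ0$,*

$$\sup_P E_P\|\hat\Sigma-\Sigma\|_2/K\ge c\Psi-1/p.$$

The corollary allows any data-driven threshold. For comparison, the M-COAT rate for diagonal Σ and a fixed moment bound is $\sqrt{\log p/n}+1/p$.

The next theorem shows that the squared sine is asymptotically minimax, including the constant.

**Theorem 2.** *If $R\to\infty$, $\log R=o(\log p)$ and $\Psi\to0$, then*

$$\mathcal R^*\sim\mathcal R(\hat T_{H_R})\sim\sqrt{\frac{2R\log p}{3n\log R}}.$$

In this regime, no tuning method that preserves coherence and validity improves on the fixed level (2), even by a constant factor.

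### 3.2. Higher Moments and Approximate Validity

For $d>4$, let $\kappa_d=\max_{u,v}\{\frac12E|D_{uv}-D'_{uv}|^d\}^{2/d}$. Define $\mathcal R_d^*$ by replacing κ with $\kappa_d$, both in the model and in $K$.

**Theorem 3.** *Fix $d>4$ and let $n_*=n/\log p$. If $p\ge n^d$ and $1\le R\le n_*$, then, with constants depending only on $d$,*

$$\mathcal R_d^*\asymp\sqrt{\frac{\log p}{n}\left\{1+\frac{R}{\log(en_*)}\right\}}.$$

*The rate is attained by $\hat T_H$ for a suitable $H$.*

In this range, additional moments improve only the logarithm in the cost of adaptation.

Exact coherence has been criticized as too rigid (Scealy and Welsh 2014), and validity on every dataset may also seem excessive. The last theorem relaxes these requirements.

**Theorem 4.** *There are absolute constants $c,R_0>0$ with the following property. If $R_0\le R\le p^{1/4}$ and $\hat T$ is any coherent estimator, there is a law with independent log-basis coordinates, positive variances and $\kappa\le R$ under which, with probability at least $1-\exp(-p^{1/5})$,*

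$$\|\hat T-T\|_{\max}>cK\Psi\qquad\text{or}\qquad \min_{S\text{ valid}}\|\hat T-S\|_{\max}>cK\Psi/\sqrt R.$$

To interpret this, let $p\to\infty$ and $\log p/n\to0$, and take any coherent estimator with the guarantee of Proposition 1(i). Choose $R$ to be a large constant and apply Markov's inequality. Under some law, with probability at least 1/2, the estimate is at a distance of order $K\sqrt{\log p/n}$ from all valid matrices. Any semidefinite correction must therefore move it by an amount comparable to its statistical error.

## 4. Conclusion

Under four moments, a coherent semidefinite pilot attains the entrywise rate $\sqrt{\log p/n}$ when the moment scale is known within a constant factor. We have determined the cost of greater uncertainty for all $n$, $p$ and $R$, and its exact constant in the regime of Theorem 2. The lower bounds concern coherent pilots and do not contradict the M-COAT rates. They show that a fully adaptive pilot with the sub-Gaussian rate must give up one of the two structural properties. The exact constant for bounded $R$ remains open.

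## Supplementary Materials

### S.1. Preliminaries

Any $p$ vectors in $\mathbb R^n$ can be the columns of a log-basis sample. Hence a coherent valid estimator satisfies

$$\sum_{u\ne v}w_uw_vF(y_u-y_v)\le0\quad\text{whenever }\sum_uw_u=0,\tag{3}$$

for every list of at most $p$ vectors. Valid matrices are squared Euclidean distance matrices, so $F\ge0$ and $\sqrt F$ is subadditive.

Apply (3) to $0,x,x+y,y$ with weights $1,-1,1,-1$. This gives $F(x+y)+F(x-y)\le2F(x)+2F(y)$. By induction, for independent symmetric random vectors $x_i$,

$$EF\Big(\sum_ix_i\Big)\le\sum_iEF(x_i).\tag{4}$$

Let $G(v)\sim N(0,vI_n)$. Let $S_a(k)=a\sum_{l=1}^k\varepsilon_le_{I_l}$, with independent uniform signs $\varepsilon_l$ and uniform positions $I_l\in\{1,\dots,n\}$. Write $\Pi_a(\lambda)=S_a(N)$, where the *count* $N$ is Poisson with mean λ. In sums of these vectors, the terms are independent.

By Poisson splitting, $\Pi_a(\lambda)$ has iid entries, with variance $\lambda a^2/n$ and fourth cumulant $\lambda a^4/n$. Independent columns of these types therefore define an iid sample. A log-ratio with variance $t$ and fourth cumulant $c_4$ satisfies

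$$\tfrac12E(D-D')^4=6t^2+c_4.\tag{5}$$

We often condition on an event $\mathcal A$ determined by the counts and select columns by their counts. This leaves the laws of the signs, positions and Gaussian terms unchanged. It multiplies a bound on the expected loss by at most $1/P(\mathcal A)$.

### S.2. Upper Bounds in Theorems 1–3

Put $n'=\lfloor n/2\rfloor$.

**Lemma 1.** *Consider at most $p^2/2$ U-statistics $U_j$ of order two, whose kernels take values in $[0,b]$ and have second moments at most $\sigma^2$. For every $\ell>0$,*

$$E\max_j|U_j-EU_j|\le\frac{2b\log p}{n'\ell}+\frac{\sigma^2(e^\ell-1-\ell)}{b\ell}.$$

*Proof.* A U-statistic is an average of means of $n'$ independent terms (Hoeffding 1963). Jensen's inequality and Bennett's bound give

$$\log E\exp\{\pm(\ell n'/b)(U_j-EU_j)\}\le n'\sigma^2(e^\ell-1-\ell)/b^2.$$

Sum the exponential moments over $j$ and both signs, and apply Jensen's inequality again. ∎

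The kernel of $\hat T_H$ is $h=(H/2)\sin^2\{(D-D')/\sqrt H\}$. It lies in $[0,H/2]$ and satisfies $Eh^2\le\kappa^2/2$. Since $0\le x^2-\sin^2x\le x^4/3$, its bias is at most $\kappa^2/(3H)$. Thus

$$E\|\hat T_H-T\|_{\max}\le\frac{\kappa^2}{3H}+\frac{H\log p}{n'\ell}+\frac{\kappa^2(e^\ell-1-\ell)}{H\ell}.\tag{6}$$

**Theorem 1.** If $\Psi=1$, use the zero estimator. If $R\le p$, take $H=H_R$ and $\ell=\log(eR)$ in (6).

If $R>p$, the identity $D_{uv}=D_{u1}-D_{v1}$ gives $E\max_{u,v}(D_{uv}-D'_{uv})^4\le32p\kappa^2$. Hence $E\|\hat T_\infty-\hat T_H\|_{\max}\le6p\kappa^2/H$. Using (6) with the auxiliary values $H=K\sqrt{np}$ and $\ell=\log p$, we obtain $\mathcal R(\hat T_\infty)\le C\sqrt{p/n}$.

**Theorem 2.** Define

$$\ell_R=\log(eR),\qquad m_*=\frac{2\log p}{\ell_R},\qquad \epsilon_*=\sqrt{\frac{Rm_*}{3n}},\qquad\text{so that}\quad H_R=\frac{R}{3\epsilon_*}=\frac{n\epsilon_*}{m_*}.\tag{7}$$

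At $H=H_R$, the right side of (6), divided by $K\epsilon_*$, is at most

$$\frac KR+\frac{n}{2n'}\frac{\ell_R}{K\ell}+\frac{3K}{R}\frac{e^\ell-1-\ell}{\ell}.$$

If $K\le\ell_R^2$, take $\ell=\log(R/K)$. Otherwise take $\ell=\ell_R^{-1/2}$. In both cases the expression is at most $1+o(1)$, uniformly in $K\in[1,R]$.

**Theorem 3.** Now $K=\max(1,\kappa_d)\ge\kappa$. Split $h$ into $\min(h,K\sqrt{n_*})$ and $(h-K\sqrt{n_*})_+$. Lemma 1 with $\ell=1$ bounds the fluctuation of the first part by $CK/\sqrt{n_*}$.

The second part is at most $H/2$. Its second moment is at most $K^2n_*^{-(d-4)/4}$, because $Eh^{d/2}\le K^{d/2}$. Apply Lemma 1 with $\ell=1+\frac{d-4}{4}\log n_*$ and add the bias. The risk is at most

$$C\{n_*^{-1/2}+H/(n_*\ell)+R/H\}.$$

Take $H=\sqrt{Rn_*\ell}$. ∎

### S.3. Lower Bound in Theorem 1 and Proof of Corollary 1

**Bounded $r$.** Consider the laws $N(0,\Sigma_u)$, $u=1,\dots,p$, where

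$$\Sigma_u=(I+\beta e_ue_u^T)/8,\qquad \beta=\min(1,\sqrt{\log p/n}).$$

They have $\kappa\le1$, and the diagonals of their clr covariance matrices are separated by $\beta(1-2/p)/8$. The Kullback–Leibler divergence of each sample law from that of $N(0,I/8)$ is at most $n\beta^2/4\le(\log p)/4$.

By Fano's inequality, every test among these laws has maximal error probability at least 1/4. Every estimator therefore has risk at least $c\beta$. This proves the bound when $r$ is at most an absolute constant.

**Large $r$.** Set

$$J=\lfloor r/3\rfloor,\qquad m=\left\lfloor\frac{\log p}{\log(eJ)}\right\rfloor\ge1,$$

and

$$\Delta=\tfrac18\min\{1,\sqrt{Jm/n}\},\qquad a^2=n\Delta/m.\tag{8}$$

Then $\Delta\asymp\Psi$ and $ma^4/n\le J/64$. Consider two laws with iid columns:

$$P_0:\ y_u\sim G(1/8)+\Pi_a(m/J),\qquad P_1:\ y_u\sim G(J/8)+\Pi_a(m/2)+\Pi_a(Jm/4).$$

Their log-ratio variances are $t_0=1/4+2\Delta/J$ and $t_1=J/4+\Delta+J\Delta/2$. Their fourth cumulants are at most $1/32$ and $J^2/64$, respectively. Both kurtoses are at most 4. By (5), $\kappa\le1$ under $P_0$ and $\kappa\le J$ under $P_1$.

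For a coherent valid estimator, define the row averages

$$\bar t_u=\frac1{p-1}\sum_{v\ne u}\hat t_{uv}=\frac{p\hat\gamma_{uu}+\operatorname{tr}\hat\Gamma}{p-1}.$$

Let ε be the larger of $E_{P_i}\max_u|\bar t_u-t_i|/K$ for $i=0,1$. It is at most three times the maximal risk under either loss in the theorem. It suffices to show that $\epsilon\ge\Delta/32$.

*Step 1.* Let $V_0=G(1/4)+\Pi_a(m/J)$. We claim that

$$EF\{V_0+S_a(k)\}\le t_0+6\epsilon,\qquad 0\le k\le m.\tag{9}$$

Under $P_0$, a column has count $k$ with probability at least $(eJ)^{-m}\ge1/p$. We can therefore generate the counts by marking each column independently with probability $1/p$. Marked columns receive count $k$, and the others receive counts from the residual law.

Let $\alpha_1$ and $\alpha_2$ be the means of $F(y_u-y_v)$ when one, respectively both, of the two columns are marked. The left side of (9) equals $(1-1/p)\alpha_1+\alpha_2/p$.

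The events that exactly one column is marked and that exactly two are marked each have probability at least $1/(2e)>1/6$. On these events, the row average of a marked column has mean $\alpha_1$ and $\{(p-2)\alpha_1+\alpha_2\}/(p-1)$, respectively. Both means are at most $t_0+6\epsilon$, and the left side of (9) is a convex combination of them.

*Step 2.* Under $P_1$, let $\mathcal A$ be the event that the last summand of every column has count at most $Jm/2$. Chernoff's bound gives $P(\mathcal A^c)\le pe^{-Jm/11}$. This is at most 1/2 for large $J$, since $m\ge\log p/\{2\log(eJ)\}$.

Given these counts on $\mathcal A$, each column difference is distributed as a sum of $J$ independent vectors $V_0+S_a(k_i)$ with $k_i\le m$. By (4) and (9),

$$t_1-2J\epsilon\le E(\bar t_1\mid\mathcal A)\le J(t_0+6\epsilon).$$

Since $t_1-Jt_0\ge J\Delta/4$, we obtain $\epsilon\ge\Delta/32$.

**Corollary 1.** For diagonal Σ,

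$$|\gamma_{uu}-\sigma_{uu}|=|p^{-2}\operatorname{tr}\Sigma-2\sigma_{uu}/p|\le\kappa/p.$$

The result follows because $\|\hat\Sigma-\Sigma\|_2\ge\max_u|\hat\gamma_{uu}-\sigma_{uu}|$. ∎

### S.4. A Comparison Inequality

Throughout this section, $F$ defines a coherent valid estimator. Fix $\beta>0$ and a positive integer $L$. For a finite symmetric measure μ on $\{\pm1,\dots,\pm L\}$, let $V(\mu)$ be the compound Poisson vector with jumps $k\beta e_I$ at rate $\mu(k)$, where $I$ is uniform.

**Lemma 2.** *Suppose $g=\lfloor p/(L+1)\rfloor\ge2$ and $\sum_k(\mu_1-\mu_0)(k)(1-\cos k\omega)\ge0$ for all ω. Then*

$$EF\{V(\mu_0)\}\le EF\{V(\mu_1)\}+\frac1{g-1}\sum_k\mu_1(k)EF(k\beta e_I).$$

*Proof.* By the Fejér–Riesz theorem, this nonnegative cosine polynomial equals $|\sum_{l=0}^Lw_le^{il\omega}|^2$ for some real numbers $w_l$. Evaluating at zero gives $\sum_lw_l=0$. The coefficients $c_k=\sum_{l-l'=k}w_lw_{l'}$ sum to zero, and $c_k=(\mu_0-\mu_1)(k)$ for $k\ne0$.

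Let $\mu_s=(1-s)\mu_0+s\mu_1$ and $f(s)=EF\{V(\mu_s)\}$. Subadditivity of $\sqrt F$ bounds $F$ by a quadratic in the number of jumps. The Poisson series can therefore be differentiated termwise, giving

$$f'(s)=\sum_k(\mu_1-\mu_0)(k)\big[EF\{V(\mu_s)+k\beta e_I\}-f(s)\big]=-\sum_{k=-L}^Lc_kEF\{V(\mu_s)+k\beta e_I\}.$$

Take iid copies $x_1,\dots,x_g$ of $V(\mu_s/2)$ and an independent $I$. Apply (3) to the $g(L+1)$ vectors $x_i+l\beta e_I$, with weights $w_l$. Taking expectations yields

$$-g(g-1)f'(s)+g\sum_{k\ne0}c_kEF(k\beta e_I)\le0.$$

Use $c_k\ge-\mu_1(k)$ and $F\ge0$, and integrate over $s\in[0,1]$. ∎

For an integer $j\ge2$, put

$$z=\frac{4j^2}{\pi^2},\qquad\theta_0=\frac{\pi}{\sqrt2\,j},\qquad\vartheta_j=(1-j^{-2})\Big(\frac{\sin\theta_0}{\theta_0}\Big)^2,\qquad\Lambda=\frac{3z^2}{\vartheta_j}.$$

Then $\vartheta_j<1$, $\vartheta_j\to1$ as $j\to\infty$, and $2z<\Lambda\le Cj^4$.

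**Lemma 3.** *For all real $y$,*

$$\Lambda\sin^2(jy)\le\sin^2(j^2y)+(\Lambda-2z)j^2\sin^2y.$$

*Proof.* By symmetry and periodicity, assume $0<y\le\pi/2$. Let

$$q(y)=1-\frac{\sin^2(jy)}{j^2\sin^2y}=\frac2{j^2}\sum_{k,l=1}^j\sin^2\{(k-l)y\}.$$

Since $\sum_{k,l}(k-l)^2=j^2(j^2-1)/6$, we have $q(y)\ge\vartheta_j(jy)^2/3$ whenever $jy\le\theta_0$. The second expression for $q$ shows that it increases on $(0,\pi/(2j)]$. The first shows that $q(y)\ge q\{\pi/(2j)\}$ beyond this interval.

Set $x=2j^2y/\pi$. Since $\theta_0\le\pi/2$ and $z\theta_0^2=2$, these bounds give $\Lambda q(y)\ge z\min(x^2,2)$. Consequently,

$$\Lambda\sin^2(jy)-(\Lambda-2z)j^2\sin^2y=j^2\sin^2y\,\{2z-\Lambda q(y)\}\le x^2(2-x^2)_+.$$

For $x^2\le2$, the product formula $\cos(\pi x/2)=\prod_{k\ge0}\{1-x^2/(2k+1)^2\}$ gives $|\cos(\pi x/2)|\le|1-x^2|$. Hence $x^2(2-x^2)_+\le\sin^2(\pi x/2)=\sin^2(j^2y)$. ∎

We now combine the lemmas. Fix $H,\nu>0$ and an integer $m\ge1$, and suppose $p\ge4j^2$. Put $a=\pi\sqrt H/2$ and

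$$V_1=\Pi_{a/j}(\nu\Lambda),\qquad V_2=\Pi_{a/j^2}\{\nu(\Lambda-2z)j^2\},\qquad
\phi=\max_{0\le k\le m,\ a'\in\{a,\,a/j^2\}}EF\{S_{a'}(k)\}.$$

By Lemma 3, Lemma 2 applies to $V_1$ and $V_2+\Pi_a(\nu)$, with $\beta=a/j^2$ and $L=j^2$. Its remainder term is at most $C\nu j^8\phi/p$. Splitting the jumps into groups of size at most $m$ and using (4) gives $EF\{\Pi_a(\nu)\}\le(\nu/m+1)\phi$.

The entries of $V_1$ and $V_2$ have variances

$$t_1=\frac{\nu\Lambda H}{zn},\qquad t_2=t_1-\frac{2\nu H}{n}.$$

The fourth cumulant for $V_1$ is $3\nu H^2/(\vartheta_jn)$. That for $V_2$ is at most $j^{-2}$ times as large.

Each $V_i$ is a column difference under a law whose columns are iid with half its Poisson rate. Suppose these two laws belong to the model, with normalizers $K_1$ and $K_2$. If the estimator has maximal risk ε, then $|EF(V_i)-t_i|\le\epsilon K_i$. Together with (4), this proves

$$\frac{2\nu H}{n}\le\epsilon(K_1+K_2)+\Big(\frac\nu m+1+\frac{C\nu j^8}{p}\Big)\phi.\tag{10}$$

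To bound φ, suppose that iid columns $\Pi_{a'}(\lambda_0)$ give $K=1$ for both values of $a'$. Suppose also that the Poisson law with mean $\lambda_0$ assigns mass at least $\pi_0$ to each of $0,\dots,\lceil m/2\rceil$.

Write $k\le m$ as $k_1+k_2$ with $k_i\le\lceil m/2\rceil$. With probability at least $1-2e^{-\pi_0\lfloor p/2\rfloor}$, the first half of the columns contains one with count $k_1$, and the second half contains one with count $k_2$. The difference of the first such columns has law $S_{a'}(k)$. Hence, when the denominator below is positive,

$$\phi\le\frac{2\lambda_0a^2}{n}+\frac{\epsilon}{1-2e^{-\pi_0\lfloor p/2\rfloor}}.\tag{11}$$

### S.5. Lower Bounds in Theorems 2 and 3

**Theorem 2.** Use the notation (7), and note that $m_*\to\infty$. Fix $j$ and $0<\alpha<\vartheta_j$. Take

$$H=H_R,\qquad\nu=\alpha Rm_*,\qquad m=2\lceil\alpha m_*/2\rceil,\qquad\lambda_0=m_*/(10R).$$

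Then $t_1,t_2=O_j(R\epsilon_*)=o(R)$, and the fourth cumulant for $V_1$ is $\alpha R^2/\vartheta_j$. By (5), eventually $K_1\le R$ and $K_2\le R/j$.

For the laws used in (11), the log-ratio variance is $O(\epsilon_*/R)$ and the fourth cumulant is at most $2\lambda_0a^4/n=\pi^4/240<1/2$. Thus $K=1$ eventually. Since $k!\le m_*^k$ for $k\le m/2$, we may take

$$\pi_0=e^{-\lambda_0}(10R)^{-m/2}=p^{-\alpha+o(1)}.$$

It follows that $\phi\le(1+o(1))\epsilon+o(\epsilon_*)$. Dividing (10) by $R$ gives

$$(2\alpha-o(1))\epsilon_*\le(2+j^{-1}+o(1))\epsilon,$$

uniformly over coherent valid estimators. Letting $\alpha\uparrow\vartheta_j$ and then $j\to\infty$ proves $\liminf\mathcal R^*/\epsilon_*\ge1$. ∎

**Theorem 3.** After rescaling, the Gaussian argument in Section S.3 gives $\mathcal R_d^*\ge c_d/\sqrt{n_*}$. Since $R\le n_*$, we may assume that $n_*$ exceeds a large constant depending on $d$. Set

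$$\ell=\log(en_*),\qquad m=\Big\lfloor\frac{\log p}{d\ell}\Big\rfloor,\qquad\Delta=\sqrt{Rm/n}.$$

The hypotheses imply $m\ge1$ and $n^{-1/2}\le\Delta<1$. It remains to prove that $\epsilon\ge c_d\Delta$. For a small constant $\theta=\theta(d)\in(0,1)$, take

$$H=R/\Delta,\qquad j=\lceil\Delta^{-1/2}\rceil,\qquad\nu=\theta Rm,\qquad\lambda_0=mn_*^{-d/2}.$$

For compound Poisson log-ratios with variance $t$ and symmetric jumps $\pm b$, Rosenthal's inequality gives

$$\kappa_d^{d/2}\le C_d(t^{d/2}+tb^{d-2}).$$

For $V_1$ and $V_2$, we have $t\le C\theta R$ and $b^2\le3R$. Hence $K_1,K_2\le R$ when θ is small.

For the laws in (11), $t\le5\Delta n_*^{-d/2}$ and $b^2\le C_dn_*\sqrt\ell$. Hence $K=1$ when $n_*$ is large. We may take $\pi_0=e^{-m}n_*^{-md/2}\ge p^{-1/2}$, so that $\phi\le5\Delta n_*^{-d/2}+2\epsilon$.

Finally, $p\ge4j^2$ and $mj^8/p\le Cn^2\log p/p\le C$. Inequality (10) becomes

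$$2\theta\Delta\le C(\epsilon+\Delta n_*^{-d/2}),$$

which proves the claim for large $n_*$. ∎

### S.6. Proof of Theorem 4

Here $F$ need not be valid. Let $s=\lfloor\sqrt p\rfloor$, let $J$ be the largest power of two not exceeding $R$, and put

$$m=\left\lfloor\frac{\log\lfloor s/2\rfloor}{\log(eJ)}\right\rfloor.$$

For large $R_0$, we have $J\ge8$ and $m\ge1$. Define Δ and $a$ by (8), so that $\Delta\asymp\Psi$. Set $\epsilon=\Delta/100$.

Divide the first $s^2$ columns into $s$ blocks of size $s$. Consider the following laws with independent columns.

- Under $Q_0$, every column is $\Pi_a\{m/(2J)\}$. By (5), $K=1$.
- Under $Q_j$, for $j=1,2,4,\dots,J/2$, the first column of each block is $\Pi_a(1/10)$ and all other columns are $\Pi_a(jm)$. By (5), $K\le\sqrt{jJ}\le R$.

Call a block *good* if its submatrix of $\hat T$ is within $\epsilon K$ of the truth and within $\epsilon K/\sqrt J$ of a valid matrix, both in maximum norm.

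Suppose that, under each of these laws, the whole matrix satisfies both bounds with probability greater than $\exp(-p^{1/5})$. We derive a contradiction, which proves the theorem. Validity passes to principal submatrices and the blocks are iid. A block therefore fails to be good with probability at most $\delta=p^{1/5}/s$.

Let $\bar F$ be $F$ clipped to $[0,M]$, where $M=2J\Delta$. On a good block all entries are at most $M$, and replacing negative entries by zero preserves both bounds. Since $J\le p^{1/4}$, we have $M\delta\le\epsilon$ for large $R_0$. Define $f(j)=E\bar F\{S_a(jm)\}$.

*The smallest scale.* Under $Q_0$, each of $\lfloor s/2\rfloor$ disjoint pairs in the first block has total count $m$ with probability at least $(eJ)^{-m}\ge1/\lfloor s/2\rfloor$. Some pair has this count with probability at least 1/2. Conditioning on that event gives

$$f(1)\le\Delta/J+\epsilon+2M\delta\le\Delta/J+3\epsilon.\tag{12}$$

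*Doubling.* Put $g=1+\log_2J$. Under $Q_j$, let $\mathcal A$ be the event that the first column has count zero and at least $g$ other columns in its block have count $jm$. The number of the latter is binomial, with mean at least $(s-1)/(e\sqrt{Jm})\ge p^{1/4}$. Hence $P(\mathcal A)\ge1/2$ for large $R_0$.

On $\mathcal A$, let $x_1,\dots,x_g$ be the first $g$ such columns. Give each weight $1/g$, and give the zero column weight −1. If the block is good, the inequality in (3) for the nearby valid matrix implies

$$\frac1{g^2}\sum_{u\ne v}\bar F(x_u-x_v)\le\frac2g\sum_u\bar F(x_u)+3\epsilon\sqrt j.$$

Take expectations conditional on $\mathcal A$. Blocks that are not good contribute at most $2M\delta$, so

$$(1-1/g)f(2j)\le2f(j)+5\epsilon\sqrt j.$$

Divide by $2j$ and iterate $g-1$ times. Using $(1-1/g)^{-(g-1)}\le e$ and (12), we get

$$f(J)/J\le e(\Delta/J+12\epsilon)<0.7\Delta.$$

*The largest scale.* Under $Q_{J/2}$, the pair $x_1,x_2$ has true log-ratio variance $J\Delta$. Conditioning on $\mathcal A$ gives

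$$f(J)\ge J\Delta-J\epsilon-2M\delta\ge0.97J\Delta.$$

This contradicts the preceding bound. ∎

### S.7. Proof of Proposition 1

Let $b=\lceil2\log p\rceil$. If $b>n'$, the zero estimator suffices in all three parts. Assume $b\le n'$.

(i) For each pair, the $n'$ variables $(D_{2k-1}-D_{2k})^2/2$ are independent, with mean $t_{uv}$ and variance at most $\kappa^2$. Take the median of the means of $b$ blocks of size $\lfloor n'/b\rfloor$. With $\sigma=K/\sqrt{\lfloor n'/b\rfloor}$, Chebyshev's inequality and a union bound give

$$P(\|\hat T-T\|_{\max}>x\sigma)\le p^2(2/x)^b\le(2e/x)^b,\qquad x\ge1.$$

Integration proves the bound.

(ii) Take a measurable choice of a nearest valid matrix in maximum norm. Since $T$ is valid, this at most doubles the error.

(iii) Put $\xi_{ku}=(Y_{2k-1,u}-Y_{2k,u})/\sqrt2$ for $k\le n'$. In each column, replace the $b$ entries of largest absolute value by zero, breaking ties by index. Let $\hat\Sigma$ be the resulting Gram matrix divided by $n'$.

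By scale equivariance, assume $\kappa_Y=1$, so that $E\xi_{ku}^4\le1$. Let $\tau=(n'/b)^{1/4}$. Define $\tilde\Sigma$ in the same way, but by zeroing the entries that exceed τ in absolute value. Its entrywise bias is at most $\sqrt2\tau^{-2}$ by Cauchy–Schwarz. Bernstein's inequality then gives $E\|\tilde\Sigma-\Sigma\|_{\max}\le C\tau^{-2}$.

Let $N$ be the largest number of absolute entries exceeding τ in any column. Let $W$ be the largest, over columns, of the $b$th largest absolute entry. For $x\ge e$, binomial tail bounds give

$$P(N\ge xb)\le p(e/x)^{xb},\qquad P(W>x\tau)\le p(e/x^4)^b.$$

Thus $EN^2\le Cb^2$ and $EW^4\le C\tau^4$. The two versions of a column differ in at most $b+N$ entries, and both are bounded by $\max(W,\tau)$. Therefore

$$E\|\hat\Sigma-\tilde\Sigma\|_{\max}\le\frac4{n'}E\{(b+N)\max(W,\tau)^2\}\le C\tau^{-2}.$$

Since $\tau^{-2}\asymp\sqrt{\log p/n}$, the result follows. ∎
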